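# The Cost of Witness-Based Normal Forms in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner inferring a formal language in the limit is *witness-based* if it backs every mind change with a datum that its new hypothesis contains and the abandoned one does not. For set-driven learners this behaviour is known to be a normal form. Consequently, twelve common restrictions, among them conservativeness, cautiousness and decisiveness, cost such learners no power. We ask whether the normal form can be obtained *efficiently*.

We show that polynomial-time set-driven learners can always be made witness-based in polynomial time if and only if $\mathsf P=\mathsf{NP}$. The same holds for each of the twelve restrictions. Furthermore, we determine all pairwise relations between them. If $\mathsf P\neq\mathsf{NP}$, then the restrictions, together with unrestricted learning, fall into exactly seven classes. The equalities within these classes come from new normal forms which preserve polynomial time unconditionally. Lastly, under the Strong Exponential Time Hypothesis, searching through all subsets of the data is essentially the fastest way to obtain any of the restrictions.

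## 1 Introduction

The model of *language learning in the limit* goes back to Gold (1967). A computable learner reads a *text*, that is, a listing of the elements of a computably enumerable set $L$. After each datum it conjectures a program enumerating a set. It learns $L$ if, on every text of $L$, its conjectures settle on one program for $L$. This criterion is written $\mathbf{TxtGEx}$, for *explanatory* learning from *text* with full (*Gold-style*) information. A learner is *set-driven* ($\mathbf{Sd}$) if it sees only the set of data presented so far (Wexler and Culicover, 1980).

Many restrictions describe how a sensible learner should revise its conjectures. For example, a *conservative* learner keeps a conjecture as long as it fits the data (Angluin, 1980), and a *cautious* one never retreats to a proper subset of an earlier conjecture (Osherson et al., 1982). Kötzing and Schirneck (2016) introduced *witness-based* learning ($\mathbf{Wb}$) as a common strengthening of such restrictions.

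For set-driven learners, these restrictions are free. Kinber and Stephan (1995) prove this for conservativeness, and Kötzing and Palenta (2016) add cautiousness and strong decisiveness. Doskoč and Kötzing (2020) subsume both results with a witness-based normal form. They are also concerned with preserving the type of the learner. In particular, a total learner stays total and becomes witness-based on all texts. However, every type they admit contains all total computable functions, so running time plays no role.

In this paper we ask whether an *efficient* learner can justify its mind changes. For full-information learners, polynomial time per conjecture is obtained by postponing work (Pitt, 1989), and such delaying is hard to rule out (Case and Kötzing, 2009). A set-driven learner cannot postpone in this way, since its current input may already be the whole target. The closest hardness results we know of concern *consistency*. Wiehagen and Zeugmann (1994) show that, unless $\mathsf P=\mathsf{NP}$, it prevents polynomial-time learning of pattern languages from positive and negative data with patterns as hypotheses. Stein (1998) shows that it is restrictive under arbitrary time bounds. The restrictions studied here are free in the absence of time bounds, and our lower bounds allow arbitrary programs as hypotheses.

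Our main result, Theorem 10, is a dichotomy. If $\mathsf P=\mathsf{NP}$, the normal form preserves polynomial time and all criteria in Figure 1 coincide. Otherwise, they are related exactly as depicted.

```
                     T
                     |
       CautTar = SemConv = WMon = NU
            |                  |
           Caut                |
            |                  |
           Dec            Conv = SNU
            |                  |
          SemWb                |
            |                  |
            Wb = SDec = SynDec
```

*Figure 1: Polynomial-time set-driven explanatory learning if $\mathsf P\ne\mathsf{NP}$. Lines are proper inclusions, with the more powerful criterion on top. $\mathbf T$ stands for no restriction.*

In Section 2 we fix notation and observe that the other normal forms of Doskoč and Kötzing (2020) are available in polynomial time. In Section 3 we prove the inclusions. In Section 4 we prove the separations and show that the exponential cost of the normal form is tight under the Strong Exponential Time Hypothesis. Section 5 concludes.

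## 2 Language Learning in the Limit

### 2.1 Preliminaries

We fix a standard numbering $(\varphi_e)_{e\in\mathbb N}$ of Turing machines and let $W_e=\mathrm{dom}(\varphi_e)$. By $W_e^t$ we denote the finite part of $W_e$ enumerated within $t$ steps. Finite sets $D\subseteq\mathbb N$ are given as increasing lists of binary numbers. We write $|D|$ for the cardinality of $D$ and $\|D\|$ for the length of this list. The total computable functions form the class $\mathcal R$, and the polynomial-time ones form $\mathsf{FP}$.

A parameter can be written into a fixed program in polynomial time. Hence, for every uniformly computably enumerable (c.e.) family of sets, an index of a member can be computed from its parameter in polynomial time. In particular, there is $\mathrm{ind}\in\mathsf{FP}$ with $W_{\mathrm{ind}(D)}=D$. Time bounds always refer to producing a hypothesis, not to running it.

For finite $C$ and arbitrary $S\subseteq\mathbb N$, let $[C,S]$ be the collection of all *finite* $X$ with $C\subseteq X\subseteq S$. We write $C\sqsubseteq S$ if $C$ is a finite *initial segment* of $S$, that is, $C\subseteq S$ and every element of $S\setminus C$ exceeds every element of $C$.

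A *text* is a function $T\colon\mathbb N\to\mathbb N\cup\{\#\}$, where $\#$ is a pause symbol. Its *content* is the set of numbers in its range, and $T[n]$ is the sequence of its first $n$ values. Let $D_n=\mathrm{content}(T[n])$. A *learner* is a partial computable function $h$. Its $n$-th hypothesis $p(n)$ on $T$ is

- $h(T[n])$ for a Gold-style learner ($\mathbf G$),
- $h(D_n,n)$, with $n$ in unary, for a partially set-driven learner ($\mathbf{Psd}$),
- $h(D_n)$ for a set-driven learner ($\mathbf{Sd}$).

Let $L=\mathrm{content}(T)$ and $H_n=W_{p(n)}$. All of the following conditions require $p$ to be total. The condition $\mathbf{Bc}$ holds if $H_n=L$ for almost all $n$, and $\mathbf{Ex}$ holds if, in addition, $p$ is eventually constant. The twelve restrictions require, for all $i\le j\le k$:

| Name | Symbol | Requirement |
|---|---|---|
| witness-based | $\mathbf{Wb}$ | $p(i)\ne p(j)\Rightarrow (D_k\cap H_k)\setminus H_i\ne\emptyset$ |
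| semantically witness-based | $\mathbf{SemWb}$ | $H_i\ne H_j\Rightarrow (D_k\cap H_k)\setminus H_i\ne\emptyset$ |
| conservative | $\mathbf{Conv}$ | $D_j\subseteq H_i\Rightarrow p(i)=p(j)$ |
| semantically conservative | $\mathbf{SemConv}$ | $D_j\subseteq H_i\Rightarrow H_i=H_j$ |
| weakly monotone | $\mathbf{WMon}$ | $D_j\subseteq H_i\Rightarrow H_i\subseteq H_j$ |
| cautious | $\mathbf{Caut}$ | $\neg(H_j\subsetneq H_i)$ |
| target-cautious | $\mathbf{Caut_{Tar}}$ | $\neg(L\subsetneq H_i)$ |
| decisive | $\mathbf{Dec}$ | $H_i=H_k\Rightarrow H_i=H_j$ |
| strongly decisive | $\mathbf{SDec}$ | $H_i=H_k\Rightarrow p(i)=p(j)$ |
| syntactically decisive | $\mathbf{SynDec}$ | $p(i)=p(k)\Rightarrow p(i)=p(j)$ |
| non-U-shaped | $\mathbf{NU}$ | $H_i=H_k=L\Rightarrow H_i=H_j$ |
| strongly non-U-shaped | $\mathbf{SNU}$ | $H_i=H_k=L\Rightarrow p(i)=p(j)$ |

For their origins, see Kötzing and Palenta (2016) and Kötzing et al. (2017). The definitions give

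$$
\begin{gathered}
\mathbf{Wb}\Rightarrow\mathbf{SDec}\Rightarrow\mathbf{SynDec},\qquad
\mathbf{Wb}\Rightarrow\mathbf{SemWb}\Rightarrow\mathbf{Dec}\Rightarrow\mathbf{NU},\\
\mathbf{Wb}\Rightarrow\mathbf{Conv}\Rightarrow\mathbf{SNU}\Rightarrow\mathbf{NU},\qquad
\mathbf{Conv}\Rightarrow\mathbf{SemConv}\Rightarrow\mathbf{WMon}\wedge\mathbf{NU},\\
\mathbf{SemWb}\Rightarrow\mathbf{Caut},\qquad
\mathbf{Ex}\wedge(\mathbf{WMon}\vee\mathbf{Caut})\Rightarrow\mathbf{Caut_{Tar}}.
\end{gathered}\tag{1}
$$

For a set $\mathcal C$ of learners and $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$, we write $[\mathcal C\mathbf{Txt}\beta\delta\mathbf{Ex}]$ for the collection of classes $\mathcal L$ such that some $\beta$-learner in $\mathcal C$ satisfies $\delta$ and $\mathbf{Ex}$ on all texts of languages in $\mathcal L$. The notation for $\mathbf{Bc}$ is analogous, and we omit $\mathcal C$ if all learners are admitted. A prefix $\tau(\delta)$ requires $\delta$ *globally*, that is, on all texts. With $\mathbf T$ denoting the absence of a restriction, we abbreviate

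$$
[\delta]_{\rm p}=[\mathsf{FP}\,\mathbf{TxtSd}\,\delta\,\mathbf{Ex}],\qquad
[\tau(\delta)]_{\rm p}=[\tau(\delta)\,\mathsf{FP}\,\mathbf{TxtSdEx}].
$$

For set-driven learners $h$ and $h'$ we write $H(D)=W_{h(D)}$ and $H'(D)=W_{h'(D)}$. Every chain $X\subseteq Y\subseteq Z$ of finite subsets of $L$ occurs along a text of $L$, so we verify restrictions on such chains. A total set-driven learner $h$ learns $L$ if and only if it has a *locking set*, that is, a finite $D\subseteq L$ such that $H(D)=L$ and $h$ is constant on $[D,L]$ (Blum and Blum, 1975). For finite $L$ this just means $H(L)=L$.

### 2.2 Normal Forms and Polynomial Time

We start from the following normal forms.

**Theorem 1 (Doskoč and Kötzing, 2020).** *We have that*

$$
\begin{aligned}
{}[\tau(\mathbf{Wb})\mathbf{TxtSdEx}]&=[\mathcal R\mathbf{TxtSdEx}],\\
[\tau(\mathbf{Wb})\mathbf{TxtPsdEx}]&=[\mathbf{TxtGCaut_{Tar}Ex}],\\
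[\tau(\mathbf{SemWb})\mathbf{TxtSdBc}]&=[\mathbf{TxtGSemConvBc}].
\end{aligned}
$$

The last two carry over to polynomial time by standard means. A counter allows for delaying in the manner of Pitt (1989), and a $\mathbf{Bc}$-learner can leave all work to its hypotheses.

**Theorem 2.** *For $\beta\in\{\mathbf G,\mathbf{Psd}\}$ we have that*

$$
\begin{aligned}
{}[\tau(\mathbf{Wb})\,\mathsf{FP}\,\mathbf{Txt}\beta\mathbf{Ex}]&=[\mathbf{TxtGCaut_{Tar}Ex}],\\
[\tau(\mathbf{SemWb})\,\mathsf{FP}\,\mathbf{TxtSdBc}]&=[\mathbf{TxtGSemConvBc}].
\end{aligned}
$$

*Proof.* The inclusions from left to right are immediate. For the converse we use the learners given by Theorem 1.

Let $h$ be a globally witness-based $\mathbf{Psd}$-learner. Fix a machine which, in round $j=1,2,\dots$, evaluates $h(X,j+|X|)$ for all $X\subseteq\{0,\dots,j-1\}$. Let $r(t)$ be the number of rounds it completes within $t$ steps, and put

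$$h'(D,t)=h(X,r(t)+|X|),\quad\text{where } X=\{x\in D: x<r(t)\}.$$

Then $h'\in\mathsf{FP}$. Let $(X_t,m_t)$ be the argument passed to $h$ at step $t$ of a text $T$. The sets $X_t$ increase to $\mathrm{content}(T)$, the numbers $m_t$ are unbounded, and $m_{t+1}-m_t\ge|X_{t+1}\setminus X_t|$. Hence some text $T'$ with the same content satisfies $\mathrm{content}(T'[m_t])=X_t$ for all $t$. Since $X_t\subseteq\mathrm{content}(T[t])$, both convergence and witnesses transfer from $h$ on $T'$ to $h'$ on $T$. A $\mathbf G$-learner can simulate $h'$ in polynomial time.

For the second equality, replace each hypothesis $h(D)$ by an index, computed from $D$ in polynomial time, of the uniformly c.e. set $H(D)$. ∎

This leaves set-driven explanatory learning, where time bounds are a real restriction. To see this, let $A$ be decidable but not in $\mathsf P$. The class consisting of $A$ and all finite $D\not\subseteq A$ has an obvious total set-driven learner. But for any set-driven learner $g$ of this class, with locking set $S$ for $A$, we have $x\in A$ if and only if $g(S\cup\{x\})=g(S)$. Thus $g\notin\mathsf{FP}$.

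## 3 Normal Forms for Polynomial-Time Set-Driven Learners

In this section we prove the inclusions of Figure 1. Throughout, $h\in\mathsf{FP}$ is a set-driven learner.

We borrow two devices from the earlier normal forms (Kinber and Stephan, 1995; Kötzing and Palenta, 2016; Kötzing and Schirneck, 2016; Doskoč and Kötzing, 2020). Data are read in ascending order, and hypotheses are *poisoned*, meaning that their enumeration stops once a mind change of $h$ is found. The expensive step is the learner's own search for mind changes. We therefore make this search a parameter of the construction.

**Definition 3.** A *test* is a predicate $K(C,D)$ on finite sets $C\sqsubseteq D$ which holds whenever $h$ is constant on $[C,D]$.

- A set $F$, possibly infinite, is *safe for* $C$ if $C\sqsubseteq F$ and $K(C,X)$ holds for all $X\in[C,F]$.
- The test is *hereditary on* $S$ if, for all finite $C\sqsubseteq D\subseteq S$ with $K(C,D)$, the set $D$ is safe for $C$.
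- The *checkpoints* of a set $S$ are $C_0=\emptyset$ and, as long as it exists, the smallest $C_{j+1}$ with $C_j\sqsubseteq C_{j+1}\sqsubseteq S$ and $\neg K(C_j,C_{j+1})$. The last checkpoint, if there is one, is the *base* $b(S)$.

For finite $D$, the base is found with $|D|$ evaluations of $K$, and $K(b(D),D)$ holds. The checkpoints of an initial segment $X\sqsubseteq S$ are the checkpoints of $S$ contained in $X$. In particular, $b(b(S))=b(S)$.

We use three tests:

$$
\begin{aligned}
K_{\rm all}(C,D)&:\Leftrightarrow h\text{ is constant on }[C,D],\\
K_{\rm end}(C,D)&:\Leftrightarrow h(C)=h(D),\\
K_{\log}(C,D)&:\Leftrightarrow h(X)=h(C)\text{ for all }X\in[C,D]\text{ with }X\subseteq\{x: 2^x\le|D|\}.
\end{aligned}
$$

The first is in $\mathsf{coNP}$. The other two are in $\mathsf P$, as $K_{\log}$ inspects at most $2|D|+1$ sets. Both $K_{\rm all}$ and $K_{\log}$ are hereditary on $\mathbb N$.

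The next lemma says that the base is kept on safe data, that a new base contains a witness, and that the base converges.

**Lemma 4.** *Let $K$ be a test.*

*(a) If $C$ is the base of some set and $F$ is safe for $C$, then $b(Y)=C$ for all $Y\in[C,F]$.*

*(b) Let $X\subseteq Y\subseteq Z$ be finite with $b(X)\ne b(Y)$, and let $K$ be hereditary on $Z$. Then no set which is safe for $b(X)$ contains $b(Z)$.*

*(c) Let $h$ learn $L$, and assume one of the following:*

- *$K=K_{\rm all}$;*
- *$K=K_{\log}$ and $L$ is infinite;*
- *$K=K_{\rm end}$ and $h$ is $\mathbf{SNU}$ or $\mathbf{SynDec}$ on $L$.*

*Then $C=b(L)$ exists and is a locking set for $h$ on $L$. Furthermore, $b(Y)=C$ for all $Y\in[C,L]$.*

*Proof.* (a) As $b(C)=C$ and $C\sqsubseteq Y$, the set $C$ is a checkpoint of $Y$. By safety, it is the last one.

(b) Let $C=b(X)$ and $C'=b(Z)$. Assume $C'\subseteq F$ for some $F$ which is safe for $C$. We first show $C'\subseteq C$.

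If $C\subseteq C'$, then (a) gives $C'=b(C')=C$. Otherwise, pick $c\in C\setminus C'$. Since $c\in Z$ and $C'\sqsubseteq Z$, all elements of $C'$ are smaller than $c$. Since $C\sqsubseteq F$, all elements of $F$ below $c$ belong to $C$. So again $C'\subseteq C$.

Hence $X,Y\in[C',Z]$. By heredity, $Z$ is safe for $C'$. Now (a) yields $b(X)=C'=b(Y)$, a contradiction.

(c) The checkpoints of $L$ are strictly increasing initial segments, and a checkpoint containing a locking set is the last one. So $C$ exists.

Let $Y\in[C,L]$. Choose $Z\sqsubseteq L$ containing $Y$ and a locking set. For $K_{\log}$, also ensure $|Z|\ge2^y$ for all $y\in Y$. As $C$ is the last checkpoint, $K(C,Z)$ holds. For $K_{\rm all}$ and $K_{\log}$ this gives $h(Y)=h(C)$ directly. For $K_{\rm end}$ it gives $h(C)=h(Z)$, which is an index of $L$, and either of the two restrictions yields $h(Y)=h(C)$.

Thus $h$ is constant on $[C,L]$, and $C$ is a locking set. In particular, $L$ is safe for $C$, and (a) gives the last claim. ∎

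The exhaustive test yields the set-driven normal form of Theorem 1 together with a bound on its cost.

**Theorem 5.** *There is a globally witness-based set-driven learner $h'$ which learns every language $h$ learns and which, on input $D$, runs in polynomial time with $|D|$ queries to an $\mathsf{NP}$ oracle. Without an oracle, it runs in time $2^{|D|}\|D\|^{O(1)}$.*

*Proof.* For finite $C$, let $F_t$ consist of $C$ and those elements of $W^t_{h(C)}$ which exceed every element of $C$. Define

$$\Gamma(C)=C\cup\bigcup\{F_t: t\in\mathbb N,\ h\text{ is constant on }[C,F_t]\}.$$

These sets are uniformly c.e., so there is $\gamma\in\mathsf{FP}$ with $W_{\gamma(C)}=\Gamma(C)$. As the $F_t$ increase, $h$ is constant on $[C,\Gamma(C)]$. Hence $\Gamma(C)$ is safe for $C$ under every test. If $C\sqsubseteq L$ is a locking set for $L$, then $\Gamma(C)=L$.

Using $K_{\rm all}$, put

$$h'(D)=\gamma(b(D)).\tag{2}$$

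The bounds on time and queries are immediate. By Lemma 4(c), $h'$ learns every language $h$ learns.

Let $X\subseteq Y\subseteq Z$ with $h'(X)\ne h'(Y)$. Then $b(X)\neq b(Y)$. By Lemma 4(b), some element of $b(Z)$ lies outside $\Gamma(b(X))=H'(X)$. Since $b(Z)\subseteq Z\cap H'(Z)$, this element is a witness. ∎

If $h$ does not return to abandoned indices, one comparison can replace the exhaustive search.

**Theorem 6.** *We have that*

$$[\mathbf{SNU}]_{\rm p}=[\mathbf{Conv}]_{\rm p}=[\tau(\mathbf{Conv})]_{\rm p}\quad\text{and}\quad[\mathbf{SynDec}]_{\rm p}=[\mathbf{SDec}]_{\rm p}=[\mathbf{Wb}]_{\rm p}.$$

*Proof.* Define $h'$ by (2), now using $K_{\rm end}$. Then $h'\in\mathsf{FP}$. If $X\subseteq Y\subseteq H'(X)=\Gamma(b(X))$, Lemma 4(a) gives $b(Y)=b(X)$. So $h'$ is globally conservative. By Lemma 4(c), it learns every language which $h$ learns while being $\mathbf{SNU}$ or $\mathbf{SynDec}$.

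If $h$ is $\mathbf{SynDec}$ on $L$, then $K_{\rm end}$ is hereditary on $L$. The last paragraph of the previous proof then shows that $h'$ is witness-based on $L$. The remaining inclusions follow from (1). ∎

We turn to semantic restrictions. Here $h$ may change its index on some subset of the data which a polynomial-time learner cannot find. The poisoning above would detect this change, and so could spoil a hypothesis on which the new learner relies for a finite target.

We therefore use $K_{\log}$, so that a hypothesis reacts only to those changes of index which the learner itself can see. Beyond that, it waits for the relevant hypotheses of $h$ to *confirm* what it is about to enumerate. This waiting follows the forward search used by Doskoč and Kötzing (2020) for $\mathbf{Bc}$-learners.

For the rest of this section, let $K=K_{\log}$, and let $h$ learn $\mathcal L$ while being either $\mathbf{NU}$ or $\mathbf{Caut_{Tar}}$. In the $\mathbf{NU}$ case, call a finite set $F$ *$t$-confirmed for $C$* if

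$$C\sqsubseteq F,\qquad K(C,F),\qquad F\subseteq W^t_{h(X)}\ \text{ for all }X\in[C,F].$$

In the $\mathbf{Caut_{Tar}}$ case, require the last inclusion only for $X=C$. A set is *confirmed* if it is $t$-confirmed for some $t$. The finitely many $t$-confirmed sets can be computed from $C$ and $t$.

We redefine $\Gamma$. Let $\Gamma_0=C$. Let $\Gamma_{t+1}$ be the lexicographically first inclusion-maximal $t$-confirmed superset of $\Gamma_t$, or $\Gamma_t$ itself if there is none. Put $\Gamma(C)=\bigcup_t\Gamma_t$, and again choose $\gamma\in\mathsf{FP}$ with $W_{\gamma(C)}=\Gamma(C)$.

**Lemma 7.** *The following hold.*

*(a) $\Gamma(C)$ is safe for $C$, and $\Gamma(C)\subseteq C\cup H(C)$.*

*(b) $\Gamma(C)$ is not a proper subset of any set confirmed for $C$.*

*(c) If $L\in\mathcal L$ is infinite and $C=b(L)$, then $\Gamma(C)=L$.*

*(d) Let $D\in\mathcal L$ be finite and $C=b(D)$. If $h(C)=h(D)$ or $D\subseteq\Gamma(C)$, then $\Gamma(C)=D$.*

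*Proof.* (a) Each $\Gamma_t$ equals $C$ or is confirmed, and $K$ is hereditary.

(b) Suppose $\Gamma(C)\subsetneq F$ with $F$ confirmed. For large $t$, we have $\Gamma_t=\Gamma(C)$ and $F$ is $t$-confirmed. Maximality then forces $\Gamma_{t+1}\supsetneq\Gamma_t$, a contradiction.

(c) By Lemma 4(c), $C\sqsubseteq L$ is a locking set. Once $C\subseteq W^t_{h(C)}$, the set $W^t_{h(C)}$ is $t$-confirmed. It contains $\Gamma_t$ and every $t$-confirmed set, so it equals $\Gamma_{t+1}$.

(d) First, let $h(C)=h(D)$. Then $H(C)=D$, and in the $\mathbf{NU}$ case $H(X)=D$ for all $X\in[C,D]$. As $K(C,D)$ holds, $D$ is confirmed. By (a) we have $\Gamma(C)\subseteq D$, and (b) gives equality.

Second, suppose $D\subsetneq\Gamma(C)$. Then $D\subsetneq\Gamma_t$ for some confirmed $\Gamma_t$. In the $\mathbf{NU}$ case, confirmation gives $\Gamma_t\subseteq H(D)=D$, which is impossible. In the other case it gives $D\subsetneq H(C)$, contradicting target-cautiousness. ∎

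The next two learners have the form

$$
h'(D)=\begin{cases}\gamma(b(D)),&\text{if }h(D)=h(b(D)),\\ q(D),&\text{otherwise.}\end{cases}\tag{3}
$$

Here $q\in\mathsf{FP}$ gives indices for a uniformly c.e. family $Q(D)$ satisfying

$$
Q(D)=\Gamma(b(D))\ \text{ if }D\subseteq\Gamma(b(D)),\qquad
Q(D)=D\ \text{ if }D\not\subseteq\Gamma(b(D))\text{ and }D\in\mathcal L.\tag{4}
$$

Every such $h'$ is in $\mathsf{FP}$ and learns $\mathcal L$. For infinite targets this follows from Lemmas 4(c) and 7(c). For finite targets it follows from (4) and Lemma 7(d).

**Theorem 8.** *We have that*

$$[\mathbf{NU}]_{\rm p}=[\mathbf{Caut_{Tar}}]_{\rm p}=[\mathbf{WMon}]_{\rm p}=[\mathbf{SemConv}]_{\rm p}=[\tau(\mathbf{SemConv})]_{\rm p}.$$

*Proof.* By (1), it suffices to make the learner (3) globally semantically conservative. Let $Q(D)=\Gamma(b(D))$ if $D\subseteq\Gamma(b(D))$, and $Q(D)=D$ otherwise. This family is uniformly c.e. and satisfies (4).

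Let $X\subseteq Y\subseteq H'(X)$ and $C=b(X)$. If $H'(X)=X$, then $Y=X$. Otherwise $H'(X)=\Gamma(C)$, and Lemmas 7(a) and 4(a) give $b(Y)=C$. As $Y\subseteq\Gamma(C)$, both branches of (3) yield $H'(Y)=\Gamma(C)$. ∎

This learner need not be cautious. It may conjecture a finite set $D\supsetneq\Gamma(C)$ and later return to $\Gamma(C)$. For decisive $h$ we avoid this by adding to $\Gamma(C)$ only data on which $h$ turns out to be consistent. Should the learner return, maximality ensures that nothing was added.

**Theorem 9.** *We have that $[\mathbf{Dec}]_{\rm p}\subseteq[\mathbf{Caut}]_{\rm p}$.*

*Proof.* Let $h$ learn $\mathcal L$ decisively, and use the $\mathbf{NU}$ version of $\Gamma$. For finite $D$ with $C=b(D)$, define

$$
N(D)=\bigcup\{X\in[C,D]: X\subseteq H(X)\},\qquad
Q(D)=\begin{cases}\Gamma(C),&\text{if }D\subseteq\Gamma(C),\\ \Gamma(C)\cup N(D),&\text{if }\Gamma(C)\subsetneq D,\\ D,&\text{otherwise.}\end{cases}
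$$

To enumerate $Q(D)$, enumerate $N(D)\cup(\Gamma(C)\cap D)$. In addition, enumerate $D$ once an element of $\Gamma(C)\setminus D$ appears, and enumerate $\Gamma(C)$ once $D\subseteq\Gamma(C)$ is seen. For $D\in\mathcal L$ we have $N(D)=D$, so (4) holds. Hence the learner $h'$ from (3) learns $\mathcal L$.

Note that $H'(D)$ always contains $b(D)$ and is contained in $\Gamma(b(D))$ or in $D$. Assume that $X\subseteq Y\subseteq L\in\mathcal L$ and $H'(Y)\subsetneq H'(X)$. We distinguish two cases.

**1. Case:** $b(X)\ne b(Y)$. Both $\Gamma(b(X))$ and $X$ are safe for $b(X)$. Lemma 4(b), with $Z=Y$, gives $b(Y)\not\subseteq H'(X)$. This contradicts $b(Y)\subseteq H'(Y)$.

**2. Case:** $b(X)=b(Y)=C$. Write $\Gamma=\Gamma(C)$. If $\Gamma\not\subseteq H'(Y)$, then $H'(Y)=Y\not\subseteq\Gamma$. This set is a proper subset of neither $\Gamma$ nor $X$, contrary to our assumption.

Thus $\Gamma\subseteq H'(Y)\subsetneq H'(X)$. The only way for $H'(X)$ to contain $\Gamma$ properly is that

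$$\Gamma\subsetneq X\quad\text{and}\quad H'(X)=\Gamma\cup N(X).$$

If $h(Y)\neq h(C)$, then $H'(Y)=\Gamma\cup N(Y)\supseteq H'(X)$, a contradiction. So $h(Y)=h(C)$, and decisiveness gives $H(X')=H(C)$ for all $X'\in[C,Y]$.

As $N(X)$ is nonempty, we get $C\subseteq N(X)\subseteq H(C)$. By Lemma 7(a), also $\Gamma\subseteq H(C)$. Hence $F=H'(X)$ lies in $[C,X]$ and is contained in $H(X')$ for every $X'\in[C,F]$. By heredity, $K(C,F)$ holds. So $F$ is a confirmed proper superset of $\Gamma$, contradicting Lemma 7(b). ∎

## 4 Hardness of Witness-Based Learning

In this section we show that, unless $\mathsf P=\mathsf{NP}$, there are no further inclusions among the criteria of Figure 1. This gives our main result.

**Theorem 10.** *If $\mathsf P=\mathsf{NP}$, then $[\tau(\mathbf{Wb})]_{\rm p}=[\delta]_{\rm p}=[\mathbf T]_{\rm p}$ for each of the twelve restrictions $\delta$.*

*If $\mathsf P\neq\mathsf{NP}$, then these restrictions and $\mathbf T$ yield exactly the seven classes of Figure 1. That is, the equalities of Theorems 6 and 8 hold, we have*

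$$
\begin{gathered}
{}[\mathbf{Wb}]_{\rm p}\subsetneq[\mathbf{SemWb}]_{\rm p}\subsetneq[\mathbf{Dec}]_{\rm p}\subsetneq[\mathbf{Caut}]_{\rm p}\subsetneq[\mathbf{Caut_{Tar}}]_{\rm p}\subsetneq[\mathbf T]_{\rm p},\\
[\mathbf{Wb}]_{\rm p}\subsetneq[\mathbf{Conv}]_{\rm p}\subsetneq[\mathbf{Caut_{Tar}}]_{\rm p},
\end{gathered}
$$

*and $[\mathbf{Conv}]_{\rm p}$ is incomparable with each of $[\mathbf{SemWb}]_{\rm p}$, $[\mathbf{Dec}]_{\rm p}$ and $[\mathbf{Caut}]_{\rm p}$. In this case, also $[\tau(\mathbf{Wb})]_{\rm p}\subsetneq[\mathbf{Wb}]_{\rm p}$.*

The idea is that a set-driven learner does not know its own past. Any subset of its input may have been an earlier input, and a restriction holds the learner accountable for all of them. We let these subsets encode truth assignments.

Call a CNF formula *proper* if neither the all-false nor the all-true assignment satisfies it. As these two assignments can be checked first, satisfiability of arbitrary CNF formulas reduces to that of proper ones without adding variables.

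For each proper $\psi$ with variables $x_1,\dots,x_n$, fix a block $V_\psi=\{v_{\psi,1},\dots,v_{\psi,n}\}$ of numbers. We also reserve *anchors* $a_0,a_1,\dots$, *fillers* $y_0,y_1,\dots$ and one more number $z$. All of these are distinct, and are encoded and decoded in polynomial time.

A subset of $V_\psi$ *satisfies* $\psi$ if the assignment making exactly the corresponding variables true does. A finite set $D$ is *marked* if $D\cap V_\psi$ satisfies $\psi$ for some proper $\psi$. Only blocks meeting $D$ need to be inspected, so being marked is decidable in polynomial time.

**Definition 11.** A total set-driven learner $g$ *decides satisfiability* if there is a finite set $S$ such that, for every proper $\psi$,

$$\psi\text{ is satisfiable}\iff g(S\cup V_\psi)\ne g(S).$$

If such a learner is in $\mathsf{FP}$, then $\mathsf P=\mathsf{NP}$. For witness-based learning, an explicit class already forces this behaviour.

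**Theorem 12.** *Let $L_0$ be the union of all blocks $V_\psi$ with $\psi$ unsatisfiable. The class consisting of $L_0$ and all finite marked sets is in $[\mathbf T]_{\rm p}$. Every total set-driven learner which learns it decisively, in particular every witness-based one, decides satisfiability.*

*Proof.* No finite subset of $L_0$ is marked. So the class is learned by conjecturing $\mathrm{ind}(D)$ on marked $D$ and a fixed index of $L_0$ otherwise.

Let $g$ be a total decisive learner for the class, with locking set $S$ for $L_0$. If $\psi$ is unsatisfiable, then $g(S\cup V_\psi)=g(S)$. Now let $\alpha\subseteq V_\psi$ satisfy $\psi$. Then $S\cup\alpha$ is marked, so $W_{g(S\cup\alpha)}=S\cup\alpha\neq L_0$. The chain $S\subseteq S\cup\alpha\subseteq S\cup V_\psi$ lies within a language of the class, obtained by adding a satisfying set of another formula. Decisiveness gives $g(S\cup V_\psi)\ne g(S)$. ∎

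For the finer separations we diagonalize, using self-describing languages in the usual way. A learner which does not decide satisfiability errs on some formula. An error on an unsatisfiable formula gives us a mind change. An error on a satisfiable one gives us a marked set hidden between two sets on which the learner agrees. Only the use we make of this hidden set depends on the separation.

**Theorem 13.** *For each of the following pairs $(\delta,\delta')$ there is a class $\mathcal L\in[\delta]_{\rm p}$ such that every total set-driven learner which learns $\mathcal L$ while obeying $\delta'$ decides satisfiability:*

1. *$(\mathbf T,\delta')$, with one class serving for all twelve restrictions $\delta'$;*
2. *$(\mathbf{Conv},\mathbf{Caut})$;*
3. *$(\mathbf{Caut},\mathbf{Dec})$;*
4. *$(\mathbf{Dec},\mathbf{SemWb})$;*
5. *$(\mathbf{SemWb},\mathbf{Conv})$;*
6. *$(\mathbf{Wb},\tau(\mathbf{Caut}))$.*

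*Proof.* Fix one of the six items. We construct uniformly c.e. sets $E_i,R_i,U_i$ and choose $e,r,u\in\mathsf{FP}$ giving their indices. If $D$ contains no anchor, let $h(D)=\mathrm{ind}(\emptyset)$. Otherwise, with $i$ least such that $a_i\in D$, let

$$
h(D)=\begin{cases}u(i),&\text{if }z\in D,\\ r(i),&\text{if }z\notin D\text{ and }D\text{ is marked},\\ e(i),&\text{otherwise.}\end{cases}
$$

Then $h\in\mathsf{FP}$. The class will be $\mathcal L=\bigcup_i\mathcal L_i$, where $\mathcal L_i$ is directed against $g=\varphi_i$. Each language in $\mathcal L_i$ has $a_i$ as its only anchor.

*The construction.* Start with $S_0=\{a_i\}$. At stage $s$, enumerate $S_s$ into $E_i$, and put $A=S_s$ and $A'=A\cup\{y_s\}$. If $g(A')\ne g(A)$, continue with $S_{s+1}=A'$. Otherwise, search for a proper $\psi$ such that

$$\psi\text{ is satisfiable}\iff g(A'\cup V_\psi)=g(A').$$

If the formula found is unsatisfiable, continue with $S_{s+1}=A'\cup V_\psi$. If it is satisfiable, stop. The sets $R_i$ and $U_i$ stay empty unless the construction stops. We distinguish three cases.

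**1. Case:** $g$ is not total, or some search never ends. Put $\mathcal L_i=\emptyset$. If $g$ is total, it decides satisfiability with $S=A'$.

**2. Case:** $g$ is total and there are infinitely many stages. Then $E_i=\bigcup_sS_s$, and we put $\mathcal L_i=\{E_i\}$. As $g(S_s)\ne g(S_{s+1})$ for all $s$, the learner $g$ does not learn $E_i$. No finite subset of $E_i$ is marked or contains $z$. So $h$ changes its mind only once, from $\mathrm{ind}(\emptyset)$ to $e(i)$, with witness $a_i$. By (1), it learns $E_i$ while obeying all twelve restrictions.

**3. Case:** $g$ is total and the construction stops with $A$, $A'$ and $\psi$. Let $\alpha\subseteq V_\psi$ be the first inclusion-minimal set satisfying $\psi$, and put

$$B=A\cup\alpha,\qquad B'=A'\cup\alpha,\qquad C=A'\cup V_\psi.$$

The set $A'$ meets only blocks of unsatisfiable formulas, so it is disjoint from $V_\psi$. As $\psi$ is proper, $\emptyset\ne\alpha\ne V_\psi$. We obtain the following facts.

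- We have $A\subsetneq A'\subsetneq B'\subsetneq C$ and $A\subsetneq B\subsetneq B'$, while $A'$ and $B$ are incomparable.
- The set $C$ is unmarked, and a subset of $B'$ is marked if and only if it contains $\alpha$.
- We have $g(A)=g(A')=g(C)$.

So far, exactly $A$ has been enumerated into $E_i$. We complete the sets according to the following table. In item 4, $x$ denotes the first element enumerated into $W_{g(B)}\setminus A$.

| Row | Condition | $E_i$ | $R_i$ | $U_i$ | $\mathcal L_i$ |
|---|---|---|---|---|---|
| 1 | | $C$ | $B$ | $\emptyset$ | $\{E_i,R_i\}$ |
| 2 | | $A'$ | $B'$ | $C\cup\{z\}$ | $\{E_i,R_i,U_i\}$ |
| 3 | | $A'$ | $B$ | $C\cup\{z\}$ | $\{E_i,R_i,U_i\}$ |
| 4a | $x$ does not exist | $A'$ | $A$ | $B\cup\{z\}$ | $\{E_i,U_i\}$ |
| 4b | $x\notin B$ | $A'$ | $B$ | $B\cup\{z\}$ | $\{R_i\}$ |
| 4c | $x\in\alpha$ | $A'$ | $A'$ | $C\cup\{z\}$ | $\{E_i,U_i\}$ |
| 5a | $g(B')=g(A')$ | $A'$ | $B'$ | $\emptyset$ | $\{E_i,R_i\}$ |
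| 5b | $g(B')\ne g(A')$ | $C$ | $C$ | $\emptyset$ | $\{E_i\}$ |
| 6 | | $A'$ | $B'$ | $\emptyset$ | $\{E_i,R_i\}$ |

The sets are uniformly c.e. In item 4, we enumerate the sets of row 4a and extend them to those of row 4b or 4c if $x$ appears. By the second fact, $H(L)=L$ for every $L\in\mathcal L_i$, so $h$ learns $\mathcal L_i$.

It remains to check, row by row, that $h$ obeys $\delta$ on $\mathcal L_i$ and that $g$ cannot learn $\mathcal L_i$ while obeying $\delta'$. For the latter, assume that $g$ learns $\mathcal L_i$.

*Row 1.* Nothing is required of $h$. On the chain $A\subseteq B\subseteq C$, the learner $g$ conjectures $C$, then $B$, then $C$ with the original index. This violates $\mathbf{NU}$ and $\mathbf{SynDec}$ on the target $C$, and $\mathbf{Caut_{Tar}}$ on the target $B$. By (1), $g$ violates all twelve restrictions.

*Row 2.* Let $X\subseteq Y\subseteq H(X)$. If $a_i\notin X$, then $X=Y=\emptyset$. If $h$ conjectures $A'$ on $X$, then $Y\subseteq A'$ is unmarked. If it conjectures $B'$, then $\alpha\subseteq X\subseteq Y\subseteq B'$, so $Y$ is marked. The index $u(i)$ is never abandoned. Thus $h(X)=h(Y)$, and $h$ is conservative. On the other hand, $W_{g(C)}=A'\subsetneq B'=W_{g(B')}$, so $g$ is not cautious on $U_i$.

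*Row 3.* On a text, $h$ first conjectures $\emptyset$, then possibly alternates between the incomparable sets $A'$ and $B$, and may end with their common superset $U_i$. So $h$ is cautious. On $A\subseteq B\subseteq C$, the learner $g$ conjectures $A'$, $B$ and $A'$. So it is not decisive on $U_i$.

*Row 4.* On a text of a target, the sets conjectured by $h$ occur in the following order, possibly with some omitted:

- in row 4a, the order is $\emptyset,A',A,U_i$;
- in row 4b, it is $\emptyset,A',B$;
- in row 4c, it is $\emptyset,A',U_i$.

For rows 4a and 4b, this holds as a subset of $B$ is marked exactly if it contains $\alpha$. For row 4c, it holds as $E_i=R_i$. The sets in each list are distinct, so $h$ is decisive.

In row 4a we have $W_{g(B)}\subseteq A\subsetneq A'=W_{g(A)}$, so $g$ is not cautious on $U_i$. In row 4b, $g$ does not learn $B$. In row 4c we have $W_{g(A)}=W_{g(C)}=A'$ and $x\in W_{g(B)}\setminus A'$, so $g$ is not decisive on $U_i$. By (1), in none of these rows is $g$ a semantically witness-based learner for $\mathcal L_i$.

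*Row 5a.* The conjectures of $h$ occur in the order $\emptyset,A',B'$, each with a single index. The anchor $a_i$ is a lasting witness against $\emptyset$, and any element of $\alpha$ is one against $A'$. So $h$ is even witness-based. As $g(A')=g(B')$, the learner $g$ cannot learn both targets.

*Row 5b.* The only semantic mind change of $h$ is from $\emptyset$ to $C$, with witness $a_i$. So $h$ is semantically witness-based. We have $B'\subseteq C=W_{g(A')}$ but $g(B')\ne g(A')$, so $g$ is not conservative.

*Row 6.* As in row 5a, $h$ is witness-based. We have $W_{g(C)}=A'\subsetneq B'=W_{g(B')}$, so $g$ is not globally cautious.

Altogether, $h$ learns $\mathcal L$ while obeying $\delta$. Any total learner of $\mathcal L$ obeying $\delta'$ falls under the first case and thus decides satisfiability. ∎

*Proof of Theorem 10.* If $\mathsf P=\mathsf{NP}$, the learner of Theorem 5 is in $\mathsf{FP}$, and (1) gives the collapse.

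Let $\mathsf P\ne\mathsf{NP}$. All inclusions and equalities follow from (1) and Theorems 6, 8 and 9. No learner in $\mathsf{FP}$ decides satisfiability, so $[\delta]_{\rm p}\not\subseteq[\delta']_{\rm p}$ for each pair in Theorem 13.

Item 1 separates $\mathbf T$ from $\mathbf{Caut_{Tar}}$, item 3 separates $\mathbf{Caut}$ from $\mathbf{Dec}$, and item 4 separates $\mathbf{Dec}$ from $\mathbf{SemWb}$. By item 2, neither $[\mathbf{Conv}]_{\rm p}$ nor $[\mathbf{Caut_{Tar}}]_{\rm p}$ is contained in $[\mathbf{Caut}]_{\rm p}$ or in any class below it. By item 5, neither $[\mathbf{SemWb}]_{\rm p}$ nor any class above it is contained in $[\mathbf{Conv}]_{\rm p}$ or in $[\mathbf{Wb}]_{\rm p}$. These give the remaining proper inclusions and the incomparabilities. Item 6 gives the last statement. ∎

Our reduction uses one datum per variable, so it also yields a sharp time bound. The Strong Exponential Time Hypothesis (SETH), which goes back to Impagliazzo and Paturi (2001), implies that for no $\varepsilon>0$ can satisfiability of CNF formulas $\psi$ with $n$ variables be decided in time $2^{(1-\varepsilon)n}|\psi|^{O(1)}$. Since $|S\cup V_\psi|\le n+|S|$, Theorem 5 and item 1 of Theorem 13 give the following.

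**Corollary 14.** *Let $\delta$ be any of the twelve restrictions. Then $[\delta]_{\rm p}=[\mathbf T]_{\rm p}$ if and only if $\mathsf P=\mathsf{NP}$. Every class in $[\mathbf T]_{\rm p}$ has a set-driven $\delta$-learner running in time $2^{|D|}\|D\|^{O(1)}$. Under SETH, some class in $[\mathbf T]_{\rm p}$ has none running in time $2^{(1-\varepsilon)|D|}\|D\|^{O(1)}$, for any $\varepsilon>0$.*

## 5 Conclusion and Future Work

We determined what witness-based normal forms cost in time per conjecture. With full information, with a counter, or under semantic convergence, polynomial time suffices. For set-driven explanatory learners, an $\mathsf{NP}$ oracle suffices, and deciding satisfiability can be unavoidable. Unless $\mathsf P=\mathsf{NP}$, the single class given by the unbounded normal form splits into seven. In particular, conservative and cautious learning become incomparable, while decisive learners can still be made cautious.

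Two extensions remain open. We did not place the monotone and strongly monotone learners, which are restrictive even without time bounds. Furthermore, conservativeness and semantic conservativeness can be made global in polynomial time, whereas for witness-based learning this is equivalent to $\mathsf P=\mathsf{NP}$. The complete map of the global restrictions is yet to be drawn.
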